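# Learning Fermionic Product States in an Unknown Gaussian Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantum states obtained by applying an unknown fermionic Gaussian unitary to a tensor product of unknown blocks. Efficient learning algorithms were known only for logarithmically many non-Gaussian modes or for blocks of special forms. We show that every such state on $n$ modes, pure or mixed, with blocks of at most $b$ modes, can be learned to trace distance $\epsilon$ with $n^{O(b)}/\epsilon^2$ copies and time. No non-degeneracy assumption is made. For number-preserving unitaries we also learn arbitrary pure blocks of at most $p$ particles, on any number of modes, in time $n^{O(p)}/\epsilon^4$. An exponent linear in $b$ is necessary for single-copy measurements, and for statistical query algorithms it is necessary even for pure states. The main tool is an algorithm for approximate joint block diagonalization whose guarantee involves no spectral gap.

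## 1 Introduction

A system of $n$ fermionic modes is divided into blocks, and each block is prepared in a state $\sigma_j$ that is *even*, meaning that it commutes with parity. A Gaussian unitary $U$, also called a free-fermion evolution or a matchgate circuit, then mixes all the modes. We receive copies of

$$\rho=U(\sigma_1\otimes\cdots\otimes\sigma_m)U^\dagger. \tag{1}$$

The unitary, the division into blocks and the states $\sigma_j$ are unknown. Can we find an accurate description of $\rho$, of the same form, in polynomial time?

These states are a basic resource for quantum computation. Every pure non-Gaussian even state makes adaptive matchgate circuits universal [14], and the quantum advantage proposal of [22] uses (1) with blocks of four modes. The problem is also the fermionic counterpart of independent subspace analysis (ISA) [8], where one observes an unknown linear image of independent random vectors.

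**Previous work.** Fermionic Gaussian states can be learned efficiently from their covariance matrices [1, 5]. Mele and Herasymenko [20] extend this to states prepared with $O(\log n)$ non-Gaussian gates.

The closest work is that of Heo, Shin and Oh [15]. They ask whether efficient learning remains possible with linearly many non-Gaussian blocks and an unknown decomposition into modes. They give a positive answer for a structured family of blocks when $U$ is *passive*, that is, preserves particle number. Amidi, Asadian and Moosavian [2] allow general $U$ for a fixed paired input. They also treat a family of unknown inputs, given extra access to the input and to the circuit. Their copy counts are optimal in their models, whereas we do not optimize our polynomials. For the bosonic analogue, see [16, 25].

To our knowledge, no polynomial-time algorithm was known for arbitrary blocks, even of four modes. There are two obstacles. The covariance matrix may reveal nothing: it vanishes for the block $(|0000\rangle+|1111\rangle)/\sqrt2$. Also, the decomposition need not be identifiable. Blocks can be nearly Gaussian or nearly decomposable, each at a different scale, so no eigenvalue gap is available.

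**Our results.** Throughout, $n\ge2$, $1\le b,p\le n$ and $\epsilon,\delta\in(0,1/2)$. We count exact real arithmetic and Gaussian sampling at unit cost, and eigendecomposition at polynomial cost.

**Theorem 1 (Blocks with few modes).** *Suppose each $\sigma_j$ in (1) is an even state on at most $b$ modes. Given $b$, Algorithm 1 uses $n^{O(b)}\epsilon^{-2}\log(1/\delta)$ copies and time. With probability at least $1-\delta$ it outputs a state of the form (1) within trace distance $\epsilon$ of $\rho$. The output blocks have at most $2b-1$ modes, and at most $b$ modes if $\rho$ is pure.*

The second result allows blocks with arbitrarily many modes. These states are the strongly orthogonal group functions of quantum chemistry [19].

**Theorem 2 (Blocks with few particles).** *Suppose $U$ is passive and each $\sigma_j$ is pure with a definite particle number, at most $p$. Given $p$, Algorithm 2 uses $n^{O(p)}\epsilon^{-4}\log(1/\delta)$ copies and time. With probability at least $1-\delta$ it outputs a state of the same class within trace distance $\epsilon$ of $\rho$.*

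Both algorithms measure one Majorana monomial (a Pauli string) on each copy, non-adaptively. They are therefore *statistical query* algorithms [4]: they only need values $\operatorname{Tr}(H\rho)$, with $\|H\|\le1$, up to an additive tolerance. In Theorem 2 a single block can have $\binom np$ parameters. In Theorem 1 the growth of the exponent is also necessary, in the following sense.

**Theorem 3 (Lower bounds).** *Consider learning the states of Theorem 1 to trace distance $1/8$ with probability $2/3$.*

*(a) If $(n/eb)^b\ge100$, any algorithm that measures one copy at a time, even adaptively, needs at least $(n/eb)^b$ copies.*

*(b) Let $b$ be a sufficiently large multiple of $4$, and let $n\ge b^4$ be a multiple of $b$. Even for pure states, any statistical query algorithm with tolerance $\tau$ needs at least $\tau^2n^{b/20}/4$ queries.*

We do not know whether unrestricted algorithms can do better on pure states.

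**Idea of the algorithm.** Fermionic cumulants add over independent blocks. Their two-dimensional slices are therefore matrices with a common block structure, as in the ISA method of Theis [23]. We draw a symmetric matrix $X$ from a Gaussian distribution that penalizes failure to commute with the estimated slices. We then cut the spectrum of $X$ at every gap above a fixed threshold, and take the resulting subspaces as blocks.

**Idea of the analysis.** Using a random, nearly commuting matrix for block diagonalization is due to Maehara and Murota [18], who bound the off-diagonal error in terms of its eigenvalue gaps. The new step is to show, on every instance, that the blocks found are no larger than the true ones.

The penalty barely affects the direction of a true block projector $P$, so $X$ remains random along $P$. Along that line, a group of eigenvalues can stay close together only while $P$ acts almost as a scalar on their span. This bounds the size of the group, even if its span is far from every true block. The argument is in the spirit of level-spacing estimates for random Schrödinger operators [21, 11].

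**Organization.** Section 2 fixes notation and Section 3 develops the properties of cumulants. Section 4 gives the block diagonalization subroutine. Sections 5, 6 and 7 prove Theorems 1, 2 and 3.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Trace distance is half the trace norm of the difference.

### 2.1 Fermionic states

Let $d=2n$. The Majorana operators $\gamma_1,\dots,\gamma_d$ on $\mathbb C^{2^n}$ are Hermitian and satisfy $\gamma_a\gamma_c+\gamma_c\gamma_a=2\delta_{ac}$. For $v\in\mathbb R^d$ put $\gamma(v)=\sum_av_a\gamma_a$. For $S\subseteq[d]$, let $\gamma_S$ be the product of the $\gamma_a$, $a\in S$, in increasing order. The parity $Z$ is a Hermitian unitary proportional to $\gamma_{[d]}$. Each orthogonal matrix $O$ defines a Gaussian unitary $U_O$ by $U_O\gamma(v)U_O^\dagger=\gamma(Ov)$.

We use the Grassmann representation of operators [6]. Let $\Lambda$ be the exterior algebra of $\mathbb C^d$, with basis $(e_S)$ and bilinear pairing $\langle f,g\rangle=\sum_Sf_Sg_S$. Write $|f|_1$ and $|f|_2$ for the norms of the coefficient vector. The first is submultiplicative, and the second is invariant under orthogonal maps. A linear map $A$ of $\mathbb R^d$ extends to an algebra homomorphism of $\Lambda$, also written $A$.

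Define a linear bijection by $\operatorname{op}(e_S)=\gamma_S$. It satisfies $\operatorname{op}(Of)=U_O\operatorname{op}(f)U_O^\dagger$. It also satisfies $\operatorname{op}(f\wedge g)=\operatorname{op}(f)\operatorname{op}(g)$ when $f$ and $g$ are supported on orthogonal real subspaces.

The even elements of $\Lambda$ commute with one another. Call an even element *Hermitian* if its coefficients of degree $2k$ lie in $i^k\mathbb R$. The Hermitian elements form a real algebra, and they correspond to the Hermitian even operators.

The *moments* and *cumulants* of an even state $\rho$ are the coefficients of the Hermitian elements

$$\chi_\rho=\operatorname{op}^{-1}(2^n\rho)=\sum_S\operatorname{Tr}(\rho\gamma_S^\dagger)\,e_S,\qquad K_\rho=\log\chi_\rho.$$

The logarithm is a finite series, since $\chi_\rho-1$ is nilpotent.

### 2.2 Decompositions

A *decomposition* $\mathcal Q=(Q_i)$ is a family of nonzero orthogonal projectors on $\mathbb R^d$ with sum $I$. For an even state $\rho$, define the product of its marginals by

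$$\rho^{\mathcal Q}=2^{-n}\prod_i\operatorname{op}(Q_i\chi_\rho).$$

The $i$th factor is the conditional expectation of $2^n\rho$ onto the algebra generated by $\gamma(\operatorname{range}Q_i)$, so it is positive semidefinite. The factors commute. Hence $\rho^{\mathcal Q}$ is an even state, with cumulants $\sum_iQ_iK_\rho$.

Suppose all ranks are even, and let the columns of $O$ list orthonormal bases of the ranges in order. Then $U_O^\dagger\rho^{\mathcal Q}U_O$ is the tensor product of the reduced states of $U_O^\dagger\rho U_O$ on consecutive groups of modes. In particular, the state (1) has a *true decomposition* $\mathcal P=(P_j)$ with

$$K_\rho=\sum_jP_jK_\rho, \tag{2}$$

where the rank of $P_j$ is twice the number of modes of $\sigma_j$.

For a list $H=(H_l)$ of real $d\times d$ matrices, define the seminorm

$$\operatorname{off}_H(\mathcal Q)=\Big(\sum_l\sum_{i\ne i'}\|Q_iH_lQ_{i'}\|_F^2\Big)^{1/2}.$$

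## 3 Cumulants of a product state

Fix an even degree $D$ with $2\le D\le d$, and put $G=d^D$. At most $G$ subsets of $[d]$ have size at most $D$.

**Lemma 4.** *Consider only coefficients of degree at most $D$.*

*(a) Let $\chi,\chi'$ be even, with constant term $1$ and coefficients of modulus at most $1$. If their coefficients agree within $t$, then those of their logarithms agree within $D^Dt$.*

*(b) If the cumulants of two even states agree within $t$, then their moments agree within $D^{2D}t$.*

*Proof.* If $f$ has no constant term, the coefficient of $e_S$ in $f^{\wedge k}$ is a signed sum of products $f_{S_1}\cdots f_{S_k}$ over ordered partitions of $S$. Over all $k$, there are at most $D^{|S|}$ such partitions.

In (a), each product changes by at most $kt$ and has weight $\pm1/k$ in the logarithm. This proves (a). The same expansion bounds the cumulant of a state at $S$ by $D^{|S|}$. So in (b) each product changes by at most $kD^Dt$, and it has weight $1/k!$ in the exponential. ∎

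The next lemma converts cumulant error into trace distance without a factor exponential in $n$. For bounds of this kind between Gaussian states, see [5].

**Lemma 5.** *Let $\rho$ be an even state, and let $g$ be even with no constant term. Then*

$$\big\|2^{-n}\operatorname{op}(e^{K_\rho+g})-\rho\big\|_1\le e^{|g|_1}-1.$$

*Proof.* Checking on $f=e_S$, separately for $a\in S$ and $a\notin S$, gives

$$\operatorname{op}(e_a\wedge f)=\tfrac12\big(\gamma_a\operatorname{op}(f)+Z\operatorname{op}(f)Z\gamma_a\big).$$

So multiplication by $e_a$ does not increase the trace norm. It follows that $\|\operatorname{op}(h\wedge f)\|_1\le|h|_1\|\operatorname{op}(f)\|_1$ for every $h$. Take $f=\chi_\rho$ and $h=e^g-1$. ∎

Let $f$ be Hermitian, of degree at most $D$, with no constant term. Its *slices* are the real matrices

$$(H_T)_{ac}=i^{-1-|T|/2}\langle f,e_a\wedge e_c\wedge e_T\rangle,\qquad |T|\le D-2\text{ even}.$$

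We write $\operatorname{off}_f$ for $\operatorname{off}_H$.

**Lemma 6.** *For every decomposition $\mathcal Q$,*

$$\Big|f-\sum_iQ_if\Big|_2\le\operatorname{off}_f(\mathcal Q)\le D\Big|f-\sum_iQ_if\Big|_2\le D|f|_2.$$

*Proof.* For $u,v\in\mathbb R^d$, the sum $\sum_T(u^\top H_Tv)^2$ is the squared norm of the functional $g\mapsto\langle f,u\wedge v\wedge g\rangle$. So $\operatorname{off}_f(\mathcal Q)$ can be computed in any orthonormal basis. In a basis adapted to $\mathcal Q$, its square is $\sum_Sc_S|f_S|^2$, where $c_S$ counts ordered pairs of elements of $S$ in different blocks. We have $c_S=0$ when $S$ lies in one block, and $1\le c_S\le D^2$ otherwise. ∎

**Estimating the cumulants.** Fix $\alpha\in(0,1)$. For every nonempty even $S$ with $|S|\le D$, measure $i^{|S|/2}\gamma_S$ on $O(G^4\alpha^{-2}\log(G/\delta))$ copies. By Hoeffding's inequality, with probability at least $1-\delta/2$ all empirical moments have error at most $\alpha/G^2$. In Sections 5 and 6 we condition on this event.

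Let $\hat\chi$ collect the empirical moments, with constant term $1$. Let $\hat K$ and $K$ be the parts of degree at most $D$ of $\log\hat\chi$ and $K_\rho$. Lemma 4(a) gives

$$|\hat K-K|_2\le\alpha/\sqrt G. \tag{3}$$

Since $D\le\sqrt G$, Lemma 6 and (2) give

$$\operatorname{off}_{\hat K}(\mathcal P)\le\alpha,\qquad \Big|K-\sum_iQ_iK\Big|_2\le\operatorname{off}_{\hat K}(\mathcal Q)+\alpha\quad\text{for all }\mathcal Q. \tag{4}$$

## 4 Subroutine for finding the blocks

This section is purely linear algebra. Put $\eta=1/(1280d^{10})$ and $\kappa=6400d^{11}$.

> **Subroutine 1: Joint block diagonalization.**
>
> *Input:* Real $d\times d$ matrices $H_1,\dots,H_L$, a number $\alpha>0$, and a linear space $\mathcal X$ of symmetric matrices.
>
> *Output:* A decomposition $\mathcal Q$.
>
> 1. Let $\mathcal E(X)=\sum_l\|H_lX-XH_l\|_F^2$. Draw $X\in\mathcal X$ with density proportional to $\exp\big(-\tfrac12\|X\|_F^2-\tfrac1{2\alpha^2}\mathcal E(X)\big)$.
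> 2. Sort the eigenvalues of $X$, and cut the list at every gap larger than $\eta$.
> 3. Return the spectral projectors of the resulting groups.

Step 1 samples a Gaussian in dimension at most $d^2$, so the running time is polynomial in $d$ and $L$.

**Theorem 7 (Correctness of Subroutine 1).** *Let $\mathcal P$ be a decomposition with every $P_j\in\mathcal X$ and $\operatorname{off}_H(\mathcal P)\le\alpha$. With probability at least $9/10$, both of the following hold.*

*(i) $\operatorname{off}_H(\mathcal Q)\le\kappa\alpha$.*

*(ii) For every $i$, and every positive semidefinite $W$ commuting with all the $P_j$,*

$$\operatorname{Tr}(WQ_i)\le\Big(1+\frac1{4d}\Big)\max_j\operatorname{Tr}(WP_j).$$

*In particular, taking $W=I$ gives $\operatorname{rank}Q_i\le\max_j\operatorname{rank}P_j$.*

We first prove a lemma about matrices moving along a line.

**Lemma 8.** *Let $A,B$ be real symmetric $M\times M$ matrices, and let $w>0$. Let $\Pi(t)$ be the spectral projector of $A+tB$ for the interval $[-w,w]$. Then*

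$$\int_{\mathbb R}\|\Pi(t)B\Pi(t)\|\,dt\le16M^3w.$$

*Proof.* Put $R(t)=w(A+tB-iwI)^{-1}$. Then $\|R\|\le1$ and $R'=-RBR/w$. The matrix $R$ commutes with $\Pi$, and its inverse on the range of $\Pi$ has norm at most $\sqrt2$. Therefore

$$\|\Pi B\Pi\|\le2\|RBR\|=2w\|R'\|.$$

By Cramer's rule, the real and imaginary parts of each entry of $R$ are ratios of real polynomials of degree at most $2M$. They have no real poles and take values in $[-1,1]$. A nonconstant function of this kind takes each value at most $2M$ times, so its total variation is at most $4M$. Summing over the $2M^2$ functions gives $\int\|R'\|\,dt\le8M^3$. ∎

*Proof idea for Theorem 7.* Apply Lemma 8 to the commutator with $X$, whose eigenvalues are the differences of the eigenvalues of $X$.

*Proof of Theorem 7.* The Gaussian density in Step 1 gives $\mathbb E[\|X\|_F^2+\mathcal E(X)/\alpha^2]=\dim\mathcal X\le d^2$. By Markov's inequality, $\mathcal E(X)\le20d^2\alpha^2$ with probability at least $19/20$.

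In an eigenbasis of $X$, the commutator $H_lX-XH_l$ has entries $(\lambda_c-\lambda_a)(H_l)_{ac}$. Eigenvalues in different groups differ by more than $\eta$. Hence

$$\operatorname{off}_H(\mathcal Q)\le\sqrt{\mathcal E(X)}/\eta\le5d\alpha/\eta=\kappa\alpha,$$

which is (i).

For (ii), write $\operatorname{ad}_X(Y)=XY-YX$. This is a symmetric operator on $\mathbb R^{d\times d}$ with the Frobenius inner product. Let $\Pi_X$ be its spectral projector for $[-d\eta,d\eta]$, and put

$$s_j=\|\Pi_X\operatorname{ad}_{P_j}\Pi_X\|.$$

Fix $j$, write $X=X_0+tP_j$ with $X_0$ orthogonal to $P_j$, and condition on $X_0$. We have $\mathcal E(P_j)\le\operatorname{off}_H(\mathcal P)^2\le\alpha^2$. So $t$ is Gaussian with inverse variance

$$\|P_j\|_F^2+\mathcal E(P_j)/\alpha^2\le d+1,$$

and its density is at most $\sqrt d$. Apply Lemma 8 with $A=\operatorname{ad}_{X_0}$, $B=\operatorname{ad}_{P_j}$, $M=d^2$ and $w=d\eta$. It gives $\mathbb Es_j\le16d^8\eta$. There are at most $d$ indices $j$, so with probability at least $19/20$,

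$$\sum_js_j\le320d^9\eta=\frac1{4d}. \tag{5}$$

Assume (5), and let $Q$ be an output projector. The eigenvalues in its group differ by at most $d\eta$. So $uv^\top$ lies in the range of $\Pi_X$ for all $u,v$ in the range of $Q$.

Let $c_j^+$ and $c_j^-$ be the largest and smallest eigenvalues of $QP_jQ$ on the range of $Q$, with unit eigenvectors $u$ and $v$. Then

$$c_j^+-c_j^-=\big\langle uv^\top,\operatorname{ad}_{P_j}(uv^\top)\big\rangle\le s_j.$$

Since $\sum_jQP_jQ=Q$, we have $\sum_jc_j^-\le1$. Thus $\sum_jc_j^+\le1+1/(4d)$.

Finally, $\|P_jQP_j\|=\|QP_jQ\|=c_j^+$, so $P_jQP_j\preceq c_j^+P_j$. For $W$ as in (ii),

$$\operatorname{Tr}(WQ)=\sum_j\operatorname{Tr}(WP_jQP_j)\le\sum_jc_j^+\operatorname{Tr}(WP_j),$$

and (ii) follows. ∎

## 5 Learning blocks with few modes

> **Algorithm 1: Blocks with few modes.**
>
> *Input:* Copies of $\rho$, and $b,\epsilon,\delta$.
>
> *Output:* A Gaussian unitary and a list of even states.
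>
> 1. Set $D=2b$ and $\alpha=\epsilon/(10\kappa\sqrt G)$. Compute $\hat K$ as in Section 3.
> 2. Run Subroutine 1 on the slices of $\hat K$, with $\mathcal X$ the space of all symmetric matrices. Accept if $\operatorname{off}_{\hat K}(\mathcal Q)\le\kappa\alpha$ and all ranks are at most $2b$. Make up to $\lceil\ln(2/\delta)\rceil$ attempts.
> 3. Pair up the projectors of odd rank and replace each pair by its sum. Let the columns of $\hat O$ list orthonormal bases of the resulting ranges, of dimensions $2b_i$.
> 4. On the $i$th group of $b_i$ modes, form $A_i=2^{-b_i}\operatorname{op}(\exp(\hat O^\top Q_i\hat K))$. Let $\hat\sigma_i$ be its positive part, normalized to trace one.
> 5. Return $U_{\hat O}$ and the $\hat\sigma_i$.

*Proof of Theorem 1.* By (4) and Theorem 7, each attempt is accepted with probability at least $9/10$. So all attempts fail with probability at most $\delta/2$. The pairing in Step 3 is possible because $d$ is even. It gives $b_i\le2b-1$ and does not increase $\operatorname{off}_{\hat K}$.

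Each $P_jK_\rho$ has degree at most $\operatorname{rank}P_j\le D$. So (2) implies $K_\rho=K$. Both before and after the pairing, (4) gives

$$\Big|K_\rho-\sum_iQ_iK_\rho\Big|_1\le2\kappa\alpha\sqrt G=\epsilon/5.$$

By Lemma 5,

$$\|\rho-\rho^{\mathcal Q}\|_1\le e^{\epsilon/5}-1\le\epsilon/2. \tag{6}$$

After the pairing, $\rho^{\mathcal Q}=U_{\hat O}(\bigotimes_i\rho_i)U_{\hat O}^\dagger$, where $\rho_i$ has cumulants $\hat O^\top Q_iK$. By (3) and Lemma 5, $\|A_i-\rho_i\|_1\le e^\alpha-1\le2\alpha$.

The operator $A_i$ is Hermitian and even, with trace one. Its negative part therefore has trace at most $\alpha$. So $\hat\sigma_i$ is an even state with $\|\hat\sigma_i-A_i\|_1\le2\alpha$. Summing over the blocks, the output is within $\epsilon/2+4n\alpha\le\epsilon$ of $\rho$ in trace norm.

Now suppose $\rho$ is pure, so that $\operatorname{Tr}(Z\rho)=\pm1$. If a projector accepted in Step 2 had odd rank, the product of the even elements $Q_i\chi_\rho$ would have no term of degree $d$. Then $\operatorname{Tr}(Z\rho^{\mathcal Q})=0$, contradicting (6). Hence no pairing occurs and $b_i\le b$.

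Step 1 uses $O(G^5\alpha^{-2}\log(G/\delta))=n^{O(b)}\epsilon^{-2}\log(1/\delta)$ copies. The remaining work takes time $n^{O(b)}\log(1/\delta)$. ∎

## 6 Learning blocks with few particles

When blocks have many modes, their cumulants can have high degree. We replace Lemma 5 by a low-degree certificate, and we use Theorem 7(ii) to count particles.

The annihilation operators are $a_k=(\gamma_{2k-1}+i\gamma_{2k})/2$. For a set $S$ of modes, let $a_S^\dagger$ be the ordered product of their creation operators, and $a_S$ its adjoint. Define $Je_{2k-1}=e_{2k}$ and $Je_{2k}=-e_{2k-1}$. The unitary $U_O$ is passive exactly when $O$ commutes with $J$.

A projector $Q$ commuting with $J$ has an orthonormal basis $v_1,Jv_1,v_2,Jv_2,\dots$ for its range. Its number operator is

$$\mathsf N_Q=\tfrac12\sum_k\big(I+i\gamma(v_k)\gamma(Jv_k)\big).$$

In this section $\rho=|\psi\rangle\langle\psi|$ is as in Theorem 2, and $D=\max(4,2p)$.

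**Lemma 9.** *Let $\rho'$ be an even state whose cumulants of degree at most $D$ are within $t$ of those of $\rho$ in the norm $|\cdot|_2$. Then*

$$1-\langle\psi|\rho'|\psi\rangle\le3n^{p+1}d^2D^{2D}t.$$

*Proof.* By orthogonal invariance we may assume $U=I$. Write the state of block $j$ as $|\phi_j\rangle=\Phi_j^\dagger|0\rangle$, where $\Phi_j^\dagger=\sum_{|S|=p_j}\phi_{j,S}a_S^\dagger$ and $p_j\le p$. Put

$$F_j=I-\Phi_j^\dagger\Phi_j+n^p(\mathsf N_{P_j}-p_j)^2.$$

The operator $\Phi_j^\dagger\Phi_j$ preserves the particle number of the block. It equals $|\phi_j\rangle\langle\phi_j|$ on the $p_j$-particle sector, and its norm is at most $(\sum_S|\phi_{j,S}|)^2\le n^p$. So $F_j\succeq I-|\phi_j\rangle\langle\phi_j|$ and $\operatorname{Tr}(F_j\rho)=0$.

As a polynomial in the Majorana operators, $F_j$ has degree at most $D$, and the moduli of its coefficients sum to at most $3n^pd^2$. Lemma 4(b) gives $\operatorname{Tr}(F_j\rho')\le3n^pd^2D^{2D}t$. Sum over the at most $n$ blocks, using $I-|\psi\rangle\langle\psi|\preceq\sum_j(I-|\phi_j\rangle\langle\phi_j|)$. ∎

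> **Algorithm 2: Blocks with few particles.**
>
> *Input:* Copies of $\rho$, and $p,\epsilon,\delta$.
>
> *Output:* A passive Gaussian unitary and a list of pure states.
>
> 1. Set $\zeta=\epsilon^2/(100n^{p+1})$ and $\alpha=\zeta/(6\kappa n^{p+1}d^2D^{2D})$. Compute $\hat\chi$ and $\hat K$.
> 2. Run Subroutine 1 on the slices of $\hat K$, with $\mathcal X$ the symmetric matrices commuting with $J$. Use $\hat\chi$ to compute estimates $\hat\nu_i$ of $\nu_i=\operatorname{Tr}(\rho\mathsf N_{Q_i})$. Accept if $\operatorname{off}_{\hat K}(\mathcal Q)\le\kappa\alpha$ and all $\hat\nu_i\le p+1/4$. Make up to $\lceil\ln(2/\delta)\rceil$ attempts.
> 3. Form $\hat O$ from bases $v_1,Jv_1,\dots$ of the ranges. Let $\rho_i$ denote the reduced state of $U_{\hat O}^\dagger\rho U_{\hat O}$ on the $i$th group of modes.
> 4. Let $r_i$ be the integer nearest $\hat\nu_i$. Use $\hat\chi$ to estimate the matrix $\big(\operatorname{Tr}(\rho_ia_{S'}^\dagger a_S)\big)_{S,S'}$, indexed by sets of $r_i$ modes in the group. Let $\hat\omega_i$ be its top eigenvector, read as an $r_i$-particle state.
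> 5. Return $U_{\hat O}$ and the $\hat\omega_i$.

*Proof of Theorem 2.* In any orthonormal basis, $\hat\chi$ gives each moment of degree at most $D$ with error at most $\sqrt G\,\alpha/G^2\le\zeta$. Thus $|\hat\nu_i-\nu_i|\le n\zeta$, and each entry in Step 4 has error at most $\zeta$. The $Q_i$ commute with $J$ because $X$ does.

*Step 1: an attempt is accepted.* Define a real symmetric matrix $W$ by

$$v^\top Wv=\tfrac14\operatorname{Tr}\big[\rho\big(|v|^2I+i\gamma(v)\gamma(Jv)\big)\big].$$

It is positive semidefinite, and $\operatorname{Tr}(WQ)=\operatorname{Tr}(\rho\mathsf N_Q)$ for every projector $Q$ commuting with $J$. The true projectors commute with $J$, and second moments between different true blocks vanish. So $W$ commutes with every $P_j$, and $\operatorname{Tr}(WP_j)\le p$.

By (4) and Theorem 7, with probability at least $9/10$ we have $\operatorname{off}_{\hat K}(\mathcal Q)\le\kappa\alpha$ and $\nu_i\le p+1/8$ for all $i$. Such an attempt is accepted. So all attempts fail with probability at most $\delta/2$.

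*Step 2: the accepted blocks are nearly pure.* By (4) and Lemma 9, $\langle\psi|\rho^{\mathcal Q}|\psi\rangle\ge1-\zeta$. The largest eigenvalue of $\bigotimes_i\rho_i$ is therefore at least $1-\zeta$, and so is that of each $\rho_i$. Let $\omega_i$ be the top eigenvector of $\rho_i$. The other eigenvalues of $\rho^{\mathcal Q}$ sum to at most $\zeta$, so

$$\big|\langle\psi|U_{\hat O}|\textstyle\bigotimes_i\omega_i\rangle\big|^2\ge1-2\zeta. \tag{7}$$

The state $U_{\hat O}^\dagger\psi$ has a definite total particle number, so $\rho_i$ commutes with the number operator of its group. Its top eigenvalue is simple, so $\omega_i$ has a definite particle number. That number is within $n\zeta$ of $\nu_i$, hence within $2n\zeta<1/4$ of $\hat\nu_i$. It therefore equals $r_i$, and $r_i\le p$.

*Step 3: recovering the blocks.* Computed for the state $\omega_i$, the matrix in Step 4 of the algorithm is exactly $\omega_i\omega_i^\dagger$. Since $\|\rho_i-\omega_i\omega_i^\dagger\|_1\le2\zeta$, our estimate differs from it by at most $3\zeta$ in each entry, and by at most $3n^p\zeta$ in operator norm. By the Davis–Kahan theorem, $\hat\omega_i$ is within trace distance $6n^p\zeta$ of $\omega_i$.

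With (7), the total error is at most $\sqrt{2\zeta}+6n^{p+1}\zeta\le\epsilon$. Since $\alpha=\epsilon^2/n^{O(p)}$, the cost is as stated. ∎

## 7 Lower bounds

We use the comparison with a maximally mixed state from [9, 10] and the variance method for statistical queries from [24].

Let $O$ be Haar distributed on the orthogonal group. For $f,g\in\Lambda$ with homogeneous parts $f_k,g_k$,

$$\mathbb E|\langle Of,g\rangle|^2=\sum_k|f_k|_2^2\,|g_k|_2^2\Big/\binom dk. \tag{8}$$

To see this, multiply $O$ on the left by an independent random signed permutation, which does not change its distribution. The signs remove the cross terms, and the permutation averages over sets of each size.

### 7.1 Single-copy measurements

Bounds of order $n^b$ for the sum below were studied in [13, 3]. We give a short proof with an explicit constant, using the two-copy operator of [6].

**Lemma 10.** *For $b<n$ and every state $\omega$, we have $\sum_{|S|=2b}|\operatorname{Tr}(\omega\gamma_S)|^2\le(en/b)^b$.*

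*Proof.* Replacing $\omega$ by $(\omega+Z\omega Z)/2$, we may assume it is even. Take two copies, with Majorana operators $\gamma_a$ and $\gamma'_a$. The operator $\prod_a(\cos\theta+\sin\theta\,\gamma_a\gamma'_a)$ is unitary, and $\prod_{a\in S}\gamma_a\gamma'_a=\gamma_S^\dagger\gamma'_S$. Its expectation in $\omega\otimes\omega$ is therefore

$$\sum_{|S|\text{ even}}(\cos\theta)^{d-|S|}(\sin\theta)^{|S|}\,|\operatorname{Tr}(\omega\gamma_S)|^2\le1.$$

Keep the terms with $|S|=2b$, take $\sin^2\theta=b/n$, and use $(1-b/n)^{n-b}\ge e^{-b}$. ∎

*Proof of Theorem 3(a).* Let $\Gamma_O=U_O(i^b\gamma_1\cdots\gamma_{2b})U_O^\dagger$ and $\rho_O=2^{-n}(I+\Gamma_O/2)$. This state has one block of $b$ modes, and its other modes are maximally mixed. Put $v=(eb/n)^b\le1/100$. By (8) and Lemma 10, every fixed state $\omega$ satisfies

$$\mathbb E\,(\operatorname{Tr}\omega\Gamma_O)^2\le(en/b)^b\Big/\binom{2n}{2b}\le v. \tag{9}$$

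Suppose the learner uses $N$ copies. Let $\mathbb P_O$ and $\mathbb P_0$ be the laws of its transcript on $\rho_O$ and on $2^{-n}I$.

An outcome with measurement element $E$ has likelihood ratio $1+x/2$, where $x=\operatorname{Tr}(E\Gamma_O)/\operatorname{Tr}E\in[-1,1]$. Under $\mathbb P_0$, the conditional mean of $x$ given the past is zero, and $E$ is independent of $O$. We have $-\ln(1+x/2)\le-x/2+x^2/4$. So the chain rule and (9) give

$$\mathbb E_O\,\mathrm{KL}(\mathbb P_0\|\mathbb P_O)\le Nv/4.$$

A successful output $\hat\rho$ has $\operatorname{Tr}(\hat\rho\Gamma_O)\ge1/4$. Under $\mathbb P_0$ this has probability at most $16v$, again by (9). Pinsker's inequality yields $2/3\le16v+\sqrt{Nv/8}$, so $N\ge1/v$. ∎

### 7.2 Statistical queries

*Proof idea.* A block built from a good code has no nonzero moments of low degree. After a random rotation, any fixed observable sees little more than the parity.

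*Proof of Theorem 3(b).* Binary self-dual codes of length divisible by $8$ meet the Gilbert–Varshamov bound asymptotically [17]. So there is such a code $C$ of length $2b$ with minimum distance at least $\Delta=\lceil b/5\rceil$.

View codewords as subsets. They have even sizes and even intersections, so the operators $\gamma_S$, $S\in C$, commute. Let $\phi$ be a joint eigenvector, as in [7]. The squared moduli of all its moments sum to $2^b=|C|$. So its moments have modulus $1$ on $C$ and vanish elsewhere.

Let $m=n/b$, and let $\rho_O$ be the pure state $U_O\phi^{\otimes m}$. Write $w_k$ for the fraction of $k$-subsets of $[d]$ that lie in $C^m$. The full set belongs to $C^m$, so $w_k=w_{d-k}$.

For $1\le k\le n$, form a random set by including each element independently with probability $x=k/d\le1/2$. It has size $k$ with probability at least $1/(d+1)$. Its restriction to one block is a nonzero codeword with probability at most $2^bx^\Delta$. The restriction is a codeword with probability at most $1-x$, since even weight determines the first bit from the others. Hence

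$$w_k\le(d+1)\,m\,2^bx^\Delta(1-x)^{m-1}\le(d+1)\,m\,2^b(\Delta/m)^\Delta.$$

Since $\Delta/m\le n^{-1/2}$, for large $b$ this is at most $w:=n^{-b/20}$.

Let $\bar\rho_O=2^{-n}(I\pm Z)$, where the sign is the parity of $\rho_O$. The moments of $\bar\rho_O$ agree with those of $\rho_O$ in degrees $0$ and $d$, and vanish otherwise. If $\|H\|\le1$, then $\sum_S|2^{-n}\operatorname{Tr}(H\gamma_S)|^2\le1$. So (8) gives

$$\mathbb E\big(\operatorname{Tr}H(\rho_O-\bar\rho_O)\big)^2\le w. \tag{10}$$

Fix the randomness of a learner making $q$ queries. Let the oracle answer according to $\bar\rho_O$ whenever that answer is within tolerance. If it always does so, there are only two possible transcripts. By (10), it departs from them with probability at most $2qw/\tau^2$.

Each of the two outputs $\hat\rho$ has $\operatorname{Tr}(\hat\rho\bar\rho_O)\le2^{1-n}$, while success requires $\operatorname{Tr}(\hat\rho\rho_O)\ge7/8$. By (10) with $H=\hat\rho$, each succeeds with probability at most $4w$. Thus $2/3\le2qw/\tau^2+8w$, which gives $q\ge\tau^2/(4w)$. ∎

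**Remark.** Every Gaussian unitary can be written as $O(n^2)$ nearest-neighbor Gaussian gates [12]. So for constant $b$ or $p$, the outputs of both algorithms give polynomial-size circuits that prepare the learned state.
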